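\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts, amsmath, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\eqd}{\stackrel{\mathcal{D}}{=}}
\newcommand{\tod}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\sh}{\mathsf{s}}
\newcommand{\de}{\mathsf{d}}

\title{R\'enyi's representation for dependent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
R\'enyi's representation rests on one property of exponential samples:
the minimum is independent of the differences between the observations.
We determine the dependent samples with this property.
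A random vector, each coordinate of which is the smallest with positive
probability, has it in every subvector if and only if it consists, up to an
independent shift, of the hitting times of an explicit walk on subsets.
An infinite exchangeable sequence has it if and only if it is generated by a
bivariate subordinator, and a set $\cN$ of sample sizes suffices for this
conclusion exactly when $\sum_{n\in\cN}1/n=\infty$.
In a finite exchangeable sample with no tie at the threshold, independence of
threshold and excesses at two consecutive sample sizes forces the excesses to
be the collection times of a coupon collector. This gives a variant of the
generalized R\'enyi model for heavy-tailed data which is stable under
subsampling, and in which, under a variance condition, the Hill estimator is
unbiased and asymptotically normal.
\end{abstract}

\section{Introduction and main results}

Let $X_1,\ldots,X_n$ be real random variables, and write
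$X_{1,m}\le\cdots\le X_{m,m}$ for the order statistics of the first $m$ of them.
For a nonempty set $B\subset[n]=\{1,\ldots,n\}$ put
\[
M_B=\min_{i\in B}X_i,\qquad \Delta_B=(X_i-M_B)_{i\in B}.
\]
We study the property
\begin{equation}\label{eq:R}
\text{$M_B$ and $\Delta_B$ are independent for every nonempty $B\subset[n]$.}
\end{equation}
For exchangeable variables it says that, for every $m\le n$, the minimum
$X_{1,m}$ is independent of the spacings $X_{j+1,m}-X_{j,m}$, $1\le j<m$.
Independent identically distributed (iid) exponentials satisfy \eqref{eq:R}.
Applying this fact repeatedly gives R\'enyi's representation \cite{Renyi}
\begin{equation}\label{eq:renyi}
(X_{k,n})_{k\le n}\eqd\Big(\sum_{j=1}^k\frac{Z_j}{n+1-j}\Big)_{k\le n},
\end{equation}
where the $Z_j$ are iid exponentials and $\eqd$ is equality in distribution.

Kevei and Viharos \cite{KV} allow arbitrary nonnegative iid $Z_j$ with finite
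mean in \eqref{eq:renyi}, list the resulting points in random order, and
propose their exponentials as a model for heavy-tailed data. The independence
of the spacings makes the Hill estimator very simple. As they point out,
however, the law of an observation changes with $n$, and they know of no
mechanism that makes the model natural. This raises the question of which
dependent samples have R\'enyi's independence as a structural property, that
is, one which is kept when observations are removed.

Two special cases are classical. Two independent nondegenerate variables
satisfy \eqref{eq:R} only if, after a common affine change, both are exponential
or both are geometric; see Ferguson \cite{Ferguson} and Crawford \cite{Crawford}.
If dependence is allowed but the minima are required to be exponential, one is
led to the multivariate lack of memory property and the Marshall--Olkin laws;
see \cite{MO} and Block \cite{Block}. We assume neither independence nor any
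form of the marginals.

\smallskip

Let $\pi$ be the law of a pair $(A,D)$, where $A$ is a nonempty subset of $[n]$
and $D\in(0,\infty]$. Assume that $D=\infty$ exactly when $A=[n]$, and that
$\pi(i\in A)>0$ for every $i$. Define a Markov chain by drawing $(A_1,D_1)$
from $\pi$, and then, as long as $A_k\ne[n]$, drawing
\[
(A_{k+1},D_{k+1})\quad\text{from}\quad \pi(\,\cdot\mid A\not\subset A_k).
\]
We view it as a walk that stays at the set $A_k$ for time $D_k$. The walk first
covers the index $i$ at time
\begin{equation}\label{eq:walk}
\Theta_i=D_1+\cdots+D_{\nu_i-1},\qquad \nu_i=\min\{k:i\in A_k\}.
\end{equation}
Until $i$ is covered, each step covers it with probability at least
$\pi(i\in A)$, so $\Theta_i$ is finite.

\begin{theorem}\label{thm:finite}
Assume that $P(X_i=M_{[n]})>0$ for every $i$. Then \eqref{eq:R} holds if and
only if
\[
(X_1,\ldots,X_n)\eqd(Y+\Theta_1,\ldots,Y+\Theta_n)
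\]
for some $\pi$ as above and a real random variable $Y$ independent of the walk.
The law of $Y$ and the law $\pi$ are unique.
\end{theorem}

Thus the minimum, the set where it is attained, and the distance to the next
value determine the whole distribution. The assumption on the coordinates
always holds for exchangeable vectors. Without it one obtains concatenations
of such walks, as explained after the proof. The construction is related to
Arnold's representation \cite{Arnold} of the Marshall--Olkin laws, where iid
subsets arrive at the epochs of a Poisson process. Here the waiting times are
arbitrary and may depend on the subset.

\smallskip

We turn to infinite exchangeable sequences. By de Finetti's theorem these are
the samples from a random distribution. A \emph{bivariate subordinator}
$(S,T)$ is a L\'evy process with nondecreasing coordinates, where we allow $S$
to jump to $\infty$ at rate $c$. For $q>0$, $\lambda\ge0$ we have
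$Ee^{-qS(t)-\lambda T(t)}=e^{-t\kappa(q,\lambda)}$, with
\begin{equation}\label{eq:kappa}
\kappa(q,\lambda)=c+aq+b\lambda+\int(1-e^{-qs-\lambda y})\,\Pi(ds,dy).
\end{equation}
Here $a,b,c\ge0$, and $\Pi$ is a measure on $[0,\infty)^2\setminus\{0\}$ that
integrates $\min(1,s+y)$. We always require $\kappa(1,0)>0$, so that
$L(s)=\inf\{t:S(t)>s\}$ is finite. Throughout,
$\varepsilon_1,\varepsilon_2,\ldots$ are iid standard exponentials.

\begin{theorem}\label{thm:infinite}
Let $X_1,X_2,\ldots$ be an infinite exchangeable sequence of real random
variables, and let $\cN$ be a set of positive integers with
$\sum_{n\in\cN}1/n=\infty$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $n\in\cN$, $X_{1,n}$ is independent of
$(X_{j,n}-X_{1,n})_{j\le n}$.
\item[(ii)] The same holds for every $n$.
\item[(iii)] There are a real random variable $Y$ and a bivariate subordinator
$(S,T)$, with $Y$, $(S,T)$ and $(\varepsilon_i)$ independent, such that
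\begin{equation}\label{eq:rep}
(X_i)_{i\ge1}\eqd\big(Y+T(L(\varepsilon_i)-)\big)_{i\ge1}.
\end{equation}
\end{itemize}
If instead $\sum_{n\in\cN}1/n<\infty$, then there is an exchangeable sequence
that satisfies (i) but neither (ii) nor (iii).
\end{theorem}

The class \eqref{eq:rep} contains several families that have been studied
separately.

\begin{example}\label{ex:sub}
If $S(t)=t$, then $X_i=Y+T(\varepsilon_i)$. The minimum and all the spacings
are independent, and the $j$th spacing from the top has Laplace transform
$j/(j+\psi(\lambda))$, where $\psi$ is the Laplace exponent of $T$.
A linear $T$ gives R\'enyi's representation. A Poisson process gives the
independent geometric gaps that Pitman and Yakubovich \cite{PY} found in
samples from the $\mathrm{GEM}(0,\theta)$ distribution.
\end{example}

\begin{example}
If $T(t)=t$ and $Y=0$, we obtain the conditionally iid Marshall--Olkin laws of
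Mai and Scherer \cite{MS}; see also \cite[Theorem 4.6]{Mai}. If $S$ is compound
Poisson and $T$ counts its jumps, we obtain samples from stick-breaking
distributions with iid factors, and in particular iid geometric samples.
\end{example}

\begin{example}
The running supremum of a L\'evy process, evaluated at independent times
$\varepsilon_i$, satisfies (ii) by the Wiener--Hopf factorization
\cite[Chapter VI]{Bertoin}.
\end{example}

The closest earlier results are the Marshall--Olkin case \cite{MS} and the
representation of regenerative compositions by Gnedin and Pitman \cite{GP}.
The latter concerns only the pattern of ties in a sample, and it assumes that
the pattern regenerates after its first block. In Theorem \ref{thm:infinite}
regeneration is a conclusion. The processes $T(L(\cdot)-)$ are known as limits
of coupled continuous time random walks \cite{SH}, and the implication
(iii)$\Rightarrow$(ii) is the usual computation of a passage over an exponential
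level, as in \cite[Lemma 5.3]{GP}. The new part is the converse.

\smallskip

In tail estimation the threshold is usually not the minimum. Our third result
allows a threshold of any rank. It shows that, if there is no tie at the
threshold, two sample sizes already determine the structure of the excesses.
Denote the spacings, counted from the top, by
\[
G_j=X_{n-j+1,n}-X_{n-j,n}.
\]

\begin{theorem}\label{thm:two}
Let $(X_1,\ldots,X_n)$ be exchangeable, let $1\le r\le n-2$ and $K=n-r$, and
assume that $P(X_{r,n}=X_{r+1,n})=0$. The following are equivalent.
\begin{itemize}
\item[(i)] For $m=n$ and for $m=n-1$, the threshold $X_{r,m}$ is independent of
the excesses $(X_{j,m}-X_{r,m})_{r<j\le m}$.
\item[(ii)] The variables $X_{r,n},G_1,\ldots,G_K$ are independent, and $G_j$ is
distributed as a sum of iid copies of $G_K$, the number of terms being
independent of them and geometric on $\{1,2,\ldots\}$ with mean $K/j$.
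\end{itemize}
In this case, whenever $r\le l<m\le n$, the variable $X_{l,m}$ and the $m-l$
spacings above it are independent, and these spacings have the laws of
$G_1,\ldots,G_{m-l}$, counted from the top.
\end{theorem}

Condition (ii) describes a coupon collector. At each epoch of a renewal process,
one of $K$ coupons is drawn uniformly with replacement, and the excesses are the
times at which the coupons first appear. The interarrival law, which is the law
of $G_K$, can be any distribution on $(0,\infty)$. In terms of Laplace
transforms,
\begin{equation}\label{eq:LT}
Ee^{-\lambda G_j}=\frac{j}{j+\psi(\lambda)},\qquad
\psi(\lambda)=K\Big(\frac1{Ee^{-\lambda G_K}}-1\Big).
\end{equation}

It follows that the model of \cite{KV} loses its independence structure as soon
as one observation is removed.

\begin{corollary}\label{cor:KV}
Let $(X_1,\ldots,X_n)$ be exchangeable and satisfy \eqref{eq:renyi}, with iid
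strictly positive $Z_j$ of finite mean. If for some $1\le r\le n-2$ the
threshold $X_{r,n-1}$ is independent of $(X_{j,n-1}-X_{r,n-1})_{r<j\le n-1}$,
then the $Z_j$ are exponential.
\end{corollary}

Section \ref{sect:stat} applies these results to the Hill estimator, and
Section \ref{sect:proofs} contains the proofs.

\section{Statistical inference}\label{sect:stat}

Let the data be $W_i=e^{X_i}$. The Hill estimator \cite{Hill} based on $k$ upper
order statistics is
\[
\widehat\gamma_n(k)=\frac1k\sum_{j=1}^k\log\frac{W_{n-j+1,n}}{W_{n-k,n}}
=\frac1k\sum_{j=1}^k jG_j .
\]
We write $\widehat\sigma_n^2(k)$ for the empirical variance of
$G_1,2G_2,\ldots,kG_k$, and $\tod$ for convergence in distribution.

\subsection{Finite populations}

Fix a strictly positive random variable $Z$ with mean $\gamma<\infty$.
Theorem \ref{thm:two} suggests the following model:
\begin{equation}\label{eq:model}
\text{condition (ii) of Theorem \ref{thm:two} holds, and } G_K\eqd Z/K .
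\end{equation}
It has a simple mechanism. Start with $K$ units of a common size. In each round,
multiply the sizes of all active units by a common factor, which is an
independent copy of $e^{Z/K}$. Then choose one of the $K$ units uniformly, and
stop its growth if it is still active. The final sizes are the observations
above the threshold.

For exponential $Z$, the relative excesses form an iid strict Pareto sample with
tail index $1/\gamma$. For general $Z$, the function $\psi(\lambda)$ in
\eqref{eq:LT} tends to $\gamma\lambda$ as $K\to\infty$. Hence the collection
times of any fixed number of coupons converge in distribution to iid
exponentials with mean $\gamma$. So model \eqref{eq:model} is close to the iid
Pareto model in the sense of \cite[Theorem 1]{KV}.

\begin{theorem}\label{thm:hill}
Assume \eqref{eq:model}, with $\var(Z)=\sigma^2<\infty$. For $1\le k\le K$ we
have $E\widehat\gamma_n(k)=\gamma$ and
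\begin{equation}\label{eq:var}
k\var\widehat\gamma_n(k)=\gamma^2+(\sigma^2-\gamma^2)\frac{k+1}{2K}.
\end{equation}
If the law of $Z$ is fixed, $K=K_n$, and $k_n\to\infty$ with $k_n\le K_n$, then
\[
\frac{\sqrt{k_n}\,(\widehat\gamma_n(k_n)-\gamma)}{\widehat\sigma_n(k_n)}
\tod N(0,1).
\]
The same statements hold for the estimators computed from a subsample, chosen
independently of the data, whose size is at least $r+k$, respectively $r+k_n$.
\end{theorem}

The studentized confidence interval proposed in \cite{KV}, computed from the
upper spacings, is therefore asymptotically valid in model \eqref{eq:model}.
It remains valid when observations are missing completely at random.

\subsection{Infinite populations}

If the data must be the first terms of one infinite exchangeable sequence, the
conclusion is very different.

\begin{theorem}\label{thm:nogo}
Let $X_1,X_2,\ldots$ satisfy the equivalent conditions of Theorem
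\ref{thm:infinite}, and assume that $P(X_1=X_2)=0$. Then
$(X_i)\eqd(Y+T(\varepsilon_i))$ as in Example \ref{ex:sub}. For every
$k_n\to\infty$ with $k_n<n$,
\[
\widehat\gamma_n(k_n)\tod\Gamma=\int_0^\infty e^{-t}T(t)\,dt
\quad\text{in } [0,\infty].
\]
The limit is a finite constant $\gamma$ if and only if $T(t)=\gamma t$, that is,
if and only if the data are an iid strict Pareto sequence multiplied by an
independent scale factor.
\end{theorem}

\subsection{Comparison with the generalized R\'enyi model}

In the model of \cite{KV} one has $k\var\widehat\gamma_n(k)=\sigma^2$, which can
be arbitrarily small compared with $\gamma^2$. Formula \eqref{eq:var} shows how
much of this gain is compatible with the loss of an observation. Any sample
satisfying Theorem \ref{thm:two} with $EG_K^2<\infty$ is of the form
\eqref{eq:model}, with $Z=KG_K$. For such a sample
\[
k\var\widehat\gamma_n(k)\ge\gamma^2\Big(1-\frac{k+1}{2K}\Big).
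\]
Asymptotically, the classical variance $\gamma^2/k$ can thus at most be halved,
and it cannot be improved if $k=o(K)$. For an infinite sequence without ties,
Theorem \ref{thm:nogo} leaves only the Pareto model.

All these results concern exact independence. They make no claim about iid
samples with a general regularly varying tail, where threshold and excesses are
only approximately independent.

\section{Proofs}\label{sect:proofs}

We begin with a cancellation lemma, which is used in all three
characterizations.

\begin{lemma}\label{lemma:cancel}
Let the real random variable $U$ be independent of the pair $(V,\xi)$, where
$V\ge0$ and $\xi$ is a random element. If $U+V$ is independent of $\xi$, then
$V$ is independent of $\xi$.
\end{lemma}

\noindent\emph{Proof.}\
For bounded measurable $h$ put
$g(z)=E[e^{izV}h(\xi)]-Ee^{izV}Eh(\xi)$. This function is continuous on the
closed upper half-plane and analytic in its interior. By assumption,
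$g(t)Ee^{itU}=0$ for real $t$, so $g$ vanishes on a real interval around $0$.
By Schwarz reflection, $g\equiv0$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:finite}.}\
Let $X_i=Y+\Theta_i$, fix $B$, and put $\nu=\min_{i\in B}\nu_i$. If $\nu\ge k>1$,
then $A_{k-1}\cap B=\emptyset$, so any set that meets $B$ is not contained in
$A_{k-1}$. Hence, given $\nu=k$ and the first $k-1$ steps, the pair $(A_k,D_k)$
has law $\pi(\,\cdot\mid A\cap B\ne\emptyset)$. This law does not depend on the
condition. By the Markov property, the chain from step $\nu$ on is independent
of $M_B=Y+D_1+\cdots+D_{\nu-1}$. Since $\Delta_B$ is a function of that part of
the chain, \eqref{eq:R} holds. Moreover, $Y$ is the minimum, $A_1$ is the set
where it is attained, and $D_1$ is the distance to the next value. This proves
uniqueness.

Conversely, assume \eqref{eq:R}. If $B\subset C$, then $(M_B-M_C,\Delta_B)$ is a
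function of $\Delta_C$, and is therefore independent of $M_C$. By Lemma
\ref{lemma:cancel}, $M_B-M_C$ is independent of $\Delta_B$. Consequently
\begin{equation}\label{eq:pair}
(M_C,M_B)\ \text{ is independent of }\ \Delta_B,\qquad B\subset C.
\end{equation}
The choice $C=[n]$ also shows that $\Delta_{[n]}$ satisfies \eqref{eq:R}. Since
$Y=M_{[n]}$ is independent of $\Delta_{[n]}$, we may assume that $M_{[n]}=0$.

Put $A=\{i:X_i=0\}$ and $D=M_{A^c}$, with $D=\infty$ if $A=[n]$. Let $\pi$ be
the law of $(A,D)$, and let $m_B$ be the law of $\Delta_B$. By
inclusion--exclusion,
\[
\ind(A^c=B)=\sum_{C\supset B}(-1)^{|C\setminus B|}\,\ind(M_C>0).
\]
Applying \eqref{eq:pair} to each term, we obtain for bounded $f$ and $h$
\[
E\big[\ind(A^c=B)f(M_B)h(\Delta_B)\big]
=E\big[\ind(A^c=B)f(M_B)\big]\,Eh(\Delta_B).
\]
Thus, given $(A,D)$ with $A\ne[n]$, the vector $(X_i-D)_{i\in A^c}$ has law
$m_{A^c}$.

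On the other hand, the event $\{A\cap B\ne\emptyset\}=\{M_B=0\}$ has positive
probability and is independent of $\Delta_B$. So $m_B$ is the conditional law of
$(X_i)_{i\in B}$ given this event. Together, these facts give a recipe for
sampling from $m_B$. Draw $(A,D)$ from $\pi(\,\cdot\mid A\cap B\ne\emptyset)$
and then $\xi$ from $m_{A^c}$. Assign the value $0$ to $i\in B\cap A$, and the
value $D+\xi_i$ to $i\in B\setminus A$.

Start with $B=[n]$, use the same recipe to generate $\xi$, and continue. The
successive pairs $(A_k,D_k)$ form the chain of the theorem, because
$A\cap A_k^c\ne\emptyset$ means $A\not\subset A_k$. After $k$ steps we have a
vector with the law of $(X_1,\ldots,X_n)$ whose $i$th coordinate equals
$\Theta_i$ on $\{\nu_i\le k\}$. Letting $k\to\infty$ completes the proof.
\qed\medskip

Suppose now that the set $I$ of indices that are minimal with positive
probability is smaller than $[n]$. The recipe still applies as long as
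$A_k\ne I$. Necessarily $\pi(A=I)>0$. Otherwise a coordinate outside $I$ would be
stochastically larger than every sum $D_1+\cdots+D_k$, and these sums tend to
infinity because only finitely many conditional laws occur. So the walk runs
until $A_k=I$. After the wait $D_k$, the coordinates outside $I$ are continued
by an independent copy of $\Delta_{I^c}$, which again satisfies \eqref{eq:R}.
Conversely, the first part of the proof shows that every such concatenation
satisfies \eqref{eq:R}.

\medskip

For the next proof, let $\D$ be the space of nondecreasing right-continuous
functions $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It carries the
$\sigma$-field generated by the coordinates. Put
$(\theta_s\omega)(t)=\omega(s+t)-\omega(s)$. For bounded measurable $H$ on $\D$,
$q>0$ and $\lambda\ge0$, define
\[
R_q^\lambda H(\omega)=\int_0^\infty e^{-qt-\lambda\omega(t)}H(\theta_t\omega)\,dt .
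\]
The operators $H\mapsto e^{-\lambda\omega(t)}H(\theta_t\omega)$, $t\ge0$, form a
semigroup, so Fubini's theorem gives the resolvent equation
\begin{equation}\label{eq:resolvent}
(q-p)R_q^\lambda R_p^\lambda=R_p^\lambda-R_q^\lambda .
\end{equation}
We write $\rho H$ for the integral of $H$ with respect to a measure $\rho$.

\begin{lemma}\label{lemma:inj}
Let $\rho,\rho'$ be finite measures on $\D$. If
$\rho R_q^\lambda=\rho'R_q^\lambda$ for one pair $(q,\lambda)$, then $\rho=\rho'$.
\end{lemma}

\noindent\emph{Proof.}\
By \eqref{eq:resolvent}, $R_p^\lambda H=R_q^\lambda(H+(q-p)R_p^\lambda H)$.
Hence $\rho R_p^\lambda=\rho'R_p^\lambda$ for all $p>0$. If $H$ is a bounded
continuous function of finitely many coordinates, then by right-continuity
$pR_p^\lambda H\to H$ boundedly as $p\to\infty$. Thus $\rho H=\rho'H$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:infinite}.}\
Throughout, $e_q$ is an exponential variable with rate $q$, independent of the
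processes considered. The implication (ii)$\Rightarrow$(i) is trivial.

\smallskip
\emph{(iii)$\Rightarrow$(ii).}
Put $\ell=L(e_q)$ and $\overline\Pi=\Pi+c\,\delta_{(\infty,0)}$. The level $e_q$
is passed either by the drift of $S$ or by a jump. The compensation formula
\cite[Section O.5]{Bertoin} gives, for $f,g\ge0$,
\[
\begin{split}
&E\big[f(T(\ell-))\,g\big(S(\ell)-e_q,\,T(\ell)-T(\ell-)\big)\big]
=\int_0^\infty E\big[e^{-qS(t)}f(T(t))\big]dt\\
&\qquad\qquad\times\Big(aq\,g(0,0)
+\int\overline\Pi(ds,dy)\int_0^s qe^{-qu}g(s-u,y)\,du\Big).
\end{split}
\]
So $T(\ell-)$ is independent of the overshoot $S(\ell)-e_q$ and the jump of $T$
at $\ell$, taken jointly. On $\{S(\ell)<\infty\}$ the increments of $(S,T)$
after $\ell$ are independent of all three, by the strong Markov property. The
process $T(L(e_q+v)-)-T(\ell-)$, $v\ge0$, is a function of the overshoot, the
jump and these increments. It is therefore independent of $T(\ell-)$.

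Take $q=n$ and $e_q=\varepsilon_{1,n}$. The differences
$\varepsilon_{j,n}-\varepsilon_{1,n}$ are independent of $\varepsilon_{1,n}$, so
(ii) follows. The choice $g=1$ also gives
\begin{equation}\label{eq:MW}
Ee^{-\lambda T(L(e_q)-)}=\frac{\kappa(q,0)}{\kappa(q,\lambda)}.
\end{equation}

\smallskip
\emph{(i)$\Rightarrow$(iii).}
By de Finetti's theorem and the quantile transformation, we may write
$X_i=Q(\varepsilon_i)$. Here $Q:(0,\infty)\to\R$ is a random nondecreasing
right-continuous function, independent of $(\varepsilon_i)$. Put
$Q(0)=Q(0+)\ge-\infty$. Whenever $Q(s)$ is finite, $\theta_sQ$ belongs to $\D$.

\smallskip
\emph{Step 1.} We show that
\begin{equation}\label{eq:allq}
Q(e_q)\ \text{ and }\ \theta_{e_q}Q\ \text{ are independent for every } q>0.
\end{equation}
For bounded measurable $f$ and $H$ put
\[
I_q(f,H)=E\int_0^\infty e^{-qs}f(Q(s))H(\theta_sQ)\,ds .
\]
First let $H(\omega)=\prod_{i=1}^m\int_0^\infty e^{-t}h_i(\omega(t))\,dt$, with
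bounded measurable $h_i$. For $n>m$, choose $j_1,\ldots,j_m$ from
$\{2,\ldots,n\}$ at random without replacement. The differences
$\varepsilon_{j_i,n}-\varepsilon_{1,n}$ are iid standard exponentials,
independent of $\varepsilon_{1,n}$. Hence
\[
E\Big[f(X_{1,n})\prod_{i=1}^m h_i(X_{j_i,n}-X_{1,n})\Big]=nI_n(f,H).
\]
By (i), the function $q^{-1}I_q(f,H)-I_q(f,1)I_q(1,H)$ vanishes at all
$q\in\cN$ with $q>m$. It is analytic for $\operatorname{Re}q>0$ and bounded for
$\operatorname{Re}q>1/2$. The integer zeros of a nonzero function of this kind
have summable reciprocals, by Blaschke's condition \cite[Chapter 15]{Rudin}.
So the function vanishes identically.

The functions $H$ used above are closed under multiplication. They generate the
$\sigma$-field of $\D$, because indicators $h_1$ of half-lines recover the first
passage times of $\omega$. The monotone class theorem gives \eqref{eq:allq}.

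\smallskip
\emph{Step 2.} We show that $Q$ starts afresh at its passage times. For
$x\in\R$ let $\tau_x=\inf\{s>0:Q(s)>x\}$. If $\tau_x<\infty$, then
$Q(\tau_x)\ge x$. Define finite measures on $\D$ by
\[
\rho_{x,q,\lambda}H=E\big[e^{-q\tau_x-\lambda Q(\tau_x)}H(\theta_{\tau_x}Q);\
\tau_x<\infty\big].
\]
The set $\{s>0:Q(s)>x\}$ differs from $(\tau_x,\infty)$ by at most one point.
Therefore, by \eqref{eq:allq},
\begin{equation}\label{eq:key}
\begin{split}
\rho_{x,q,\lambda}R_q^\lambda H
&=E\int_{\tau_x}^\infty e^{-qs-\lambda Q(s)}H(\theta_sQ)\,ds\\
&=q^{-1}E\big[e^{-\lambda Q(e_q)};\,Q(e_q)>x\big]\,EH(\theta_{e_q}Q).
\end{split}
\end{equation}
By Lemma \ref{lemma:inj}, for fixed $q$ and $\lambda$ the measures
$\rho_{x,q,\lambda}$, $x\in\R$, are multiples of one probability measure.

Let $\mu_0$ be this measure for $q=1$, $\lambda=0$. As $x\to-\infty$ we have
$\tau_x\to0$, and on $\{Q(0)=-\infty\}$ also $(\theta_{\tau_x}Q)(1)\to\infty$.
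By Fatou's lemma, $P(Q(0)=-\infty)\le\mu_0(\omega(1)>t)$ for every $t$. So
$Y=Q(0)$ is finite almost surely. Letting $q\to\infty$ in \eqref{eq:allq} and
using right-continuity, we see that $Y$ is independent of $\theta_0Q$. By Lemma
\ref{lemma:cancel}, the process $\theta_0Q$ satisfies \eqref{eq:allq} as well.
From now on we may therefore assume that $Q(0)=0$.

Let $\mu$ be the law of $Q$, and put $\phi_q(\lambda)=Ee^{-\lambda Q(e_q)}$.
Then \eqref{eq:allq} gives
\begin{equation}\label{eq:muR}
\mu R_q^\lambda H=q^{-1}\phi_q(\lambda)\,EH(\theta_{e_q}Q).
\end{equation}
Comparing \eqref{eq:key} with \eqref{eq:muR} and using Lemma \ref{lemma:inj}, we
find that $\rho_{x,q,\lambda}$ is a multiple of $\mu$. Thus, for $x>0$,
\begin{equation}\label{eq:regen}
\rho_{x,q,\lambda}=\big(1-\kappa_x(q,\lambda)\big)\mu,
\end{equation}
where
$\kappa_x(q,\lambda)=1-E[e^{-q\tau_x-\lambda Q(\tau_x)};\,\tau_x<\infty]$.

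\smallskip
\emph{Step 3.} We construct the subordinator. Apply \eqref{eq:regen} to the
function $qR_q^\lambda1$. This gives
$E[e^{-\lambda Q(e_q)};\,e_q\ge\tau_x]=(1-\kappa_x(q,\lambda))\phi_q(\lambda)$,
that is,
\[
\kappa_x(q,\lambda)\phi_q(\lambda)=E\big[e^{-\lambda Q(e_q)};\,e_q<\tau_x\big].
\]
The right-hand side lies between $e^{-\lambda x}P(e_q<\tau_x)$ and
$P(e_q<\tau_x)$. This probability is positive, since $\tau_x>0$. Hence
\begin{equation}\label{eq:ratio}
\lim_{x\downarrow0}\frac{\kappa_x(q,\lambda')}{\kappa_x(q,\lambda)}
=\frac{\phi_q(\lambda)}{\phi_q(\lambda')}.
\end{equation}

Put $w=\tau_x+Q(\tau_x)$ and $p=\tau_x/w$, with $(w,p)=(\infty,1)$ if
$\tau_x=\infty$. Let $\beta_x$ be the law of $(w,p)$ weighted by
$(1-e^{-w})/\kappa_x(1,1)$. This is a probability measure on the compact space
$[0,\infty]\times[0,1]$, and for $q,\lambda>0$
\[
\frac{\kappa_x(q,\lambda)}{\kappa_x(1,1)}
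=\int\frac{1-e^{-w(qp+\lambda(1-p))}}{1-e^{-w}}\,\beta_x(dw,dp).
\]
The integrand extends to a positive continuous function on this space, with
values $qp+\lambda(1-p)$ at $w=0$ and $1$ at $w=\infty$. Choose $x\downarrow0$
along a sequence for which $\beta_x$ converges weakly to some $\beta$. The
integrals converge to a positive function $\kappa(q,\lambda)$ of the form
\eqref{eq:kappa}. Indeed, the part of $\beta$ at $w=0$ gives $a$ and $b$, the
part at $w=\infty$ gives $c$, and $\Pi$ is the image of the rest of
$(1-e^{-w})^{-1}\beta$ under $(w,p)\mapsto(wp,w(1-p))$.

By \eqref{eq:ratio},
$\kappa(q,\lambda)\phi_q(\lambda)=\kappa(q,\lambda')\phi_q(\lambda')$ for
$\lambda,\lambda'>0$. Letting $\lambda'\downarrow0$, we obtain $\kappa(q,0)>0$
and
\begin{equation}\label{eq:phi}
\phi_q(\lambda)=\frac{\kappa(q,0)}{\kappa(q,\lambda)}.
\end{equation}

\smallskip
\emph{Step 4.} We identify the law of the sample. Let $(S,T)$ have exponent
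$\kappa$, and let $\widetilde Q$ be the right-continuous version of
$T(L(\cdot)-)$. The sequence $\widetilde Q(\varepsilon_i)$ satisfies (ii), so
$\widetilde Q$ satisfies \eqref{eq:allq} by Step 1. By \eqref{eq:MW} and
\eqref{eq:phi}, it has the same functions $\phi_q$ as $Q$. In particular
$\widetilde Q(0)=0$, since $\phi_q(1)\to1$ as $q\to\infty$. So \eqref{eq:muR}
holds for $\widetilde Q$ too.

It remains to show that, under \eqref{eq:muR}, the functions $\phi_q$ determine
the law of the sample. By \eqref{eq:muR} and \eqref{eq:resolvent}, for
$q_1\ne q_2$,
\[
\mu R_{q_1}^{\lambda_1}R_{q_2}^{\lambda_2}H
=\frac{\phi_{q_1}(\lambda_1)}{\phi_{q_1}(\lambda_2)}\,
\frac{\mu R_{q_2}^{\lambda_2}H-\mu R_{q_1}^{\lambda_2}H}{q_1-q_2}.
\]
Also $\mu R_q^\lambda1=\phi_q(\lambda)/q$. By induction on $n$, the $\phi_q$
therefore determine $\mu R_{q_1}^{\lambda_1}\cdots R_{q_n}^{\lambda_n}1$ whenever
$q_1,\ldots,q_n$ are distinct. R\'enyi's representation of the
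$\varepsilon_{j,n}$ gives, with $X_{0,n}=0$,
\[
E\exp\Big\{-\sum_{j=1}^n\lambda_j(X_{j,n}-X_{j-1,n})\Big\}
=n!\,\mu R_n^{\lambda_1}R_{n-1}^{\lambda_2}\cdots R_1^{\lambda_n}1 .
\]
Hence the sequences $(Q(\varepsilon_i))$ and $(\widetilde Q(\varepsilon_i))$ have
identically distributed order statistics for each $n$. Both are exchangeable, so
they have the same law. This proves (iii).

\smallskip
\emph{Sharpness.}
Let $\sum_{n\in\cN}1/n<\infty$. By the M\"untz--Sz\'asz theorem
\cite[Chapter 15]{Rudin}, there is a nonzero finite signed measure $\chi$ on
$[0,1]$ that annihilates $1$ and all $u^{n+1}$, $n\in\cN\cup\{0\}$. A suitable
multiple $h$ of the function $\chi((u,1])$ then satisfies
\[
|h|\le1,\qquad\int_0^1h(u)^2du>0,\qquad
\int_0^1u^nh(u)\,du=0\quad\text{for } n\in\cN\cup\{0\}.
\]
Let $U_1,U_2,\ldots$ be the stationary Markov chain on $(0,1)$ with uniform
marginals and transition density $1+h(u)h(v)$. Since
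$E(U_{j+1}\mid U_j)\le3/4$, we have $U_1\cdots U_j\to0$ almost surely. Put
\[
Q(s)=\#\{j\ge1:-\log(U_1\cdots U_j)\le s\},\qquad X_i=Q(\varepsilon_i).
\]
Fix $n\in\cN$ and a set $C$. Let $g(U_1,U_2,\ldots)$ be the conditional
probability of $\{X_{1,n}=0,\ \Delta_{[n]}\in C\}$ given the chain. By the lack
of memory of the $\varepsilon_i$,
\[
P(X_{1,n}=j,\ \Delta_{[n]}\in C)
=E\big[(U_1\cdots U_j)^n g(U_{j+1},U_{j+2},\ldots)\big].
\]
For every $v$ we have $\int_0^1u^n(1+h(u)h(v))\,du=1/(n+1)$. Integrating out
$U_1,\ldots,U_j$ in this order and using stationarity, we see that the
right-hand side equals $(n+1)^{-j}Eg(U_1,U_2,\ldots)$. This product form proves
(i).

If (ii) held, then \eqref{eq:regen} with $x=1/2$ would make $U_1$ independent of
$U_2$. But $Eh(U_1)=0$, while $E[h(U_1)h(U_2)]=(\int h^2)^2>0$. So (ii) fails,
and hence so does (iii).
\qed\medskip

The next proof uses a recursion obtained by deleting one observation. A similar
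device appears for compositions in \cite[Proposition 3.3]{GP}.

\medskip

\noindent\emph{Proof of Theorem \ref{thm:two}.}\
For an ordered vector $\xi=(\xi_1\le\cdots\le\xi_j)$ put
$\sh\xi=(\xi_2-\xi_1,\ldots,\xi_j-\xi_1)$. Let $\de\xi$ be obtained from $\xi$
by deleting a coordinate chosen uniformly and independently.

Assume (i), and let $\xi$ be the ordered vector of the $K$ excesses over
$X_{r,n}$. By exchangeability, the order statistics of a sample of size $n-1$
are obtained by deleting an independent uniform rank $J\in[n]$. The new threshold
is $X_{r,n}+V$ and the new excess vector is $\eta$, where
\[
(V,\eta)=(\xi_1,\sh\xi)\ \text{ if } J\le r,\qquad
(V,\eta)=(0,\de\xi)\ \text{ if } J>r .
\]
By (i) and Lemma \ref{lemma:cancel}, $V$ is independent of $\eta$. Since
$\xi_1>0$, we have $\{V>0\}=\{J\le r\}$. Conditioning on this event and on its
complement gives
\begin{equation}\label{eq:reg}
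\xi_1\ \text{ is independent of }\ \sh\xi,\qquad\text{and}\qquad
\sh\xi\eqd\de\xi .
\end{equation}

Now let $\xi$ be any nonnegative ordered vector of length $j\ge2$ that satisfies
\eqref{eq:reg}. Put $\varphi=Ee^{-\lambda\xi_1}$ and $\xi'=\de\xi$. With
probability $1/j$ the first coordinate is deleted, and then
$\xi'_1=\xi_1+(\sh\xi)_1$ and $\sh\xi'=\sh\sh\xi$. Otherwise $\xi_1'=\xi_1$ and
$\sh\xi'=\de\sh\xi$. By \eqref{eq:reg}, for bounded $h$,
\[
E\big[e^{-\lambda\xi'_1}h(\sh\xi')\big]
=\frac{\varphi}{j}E\big[e^{-\lambda\xi'_1}h(\sh\xi')\big]
+\frac{(j-1)\varphi}{j}Eh(\de\xi'),
\]
where $h=1$ if $j=2$. Therefore
\[
E\big[e^{-\lambda\xi'_1}h(\sh\xi')\big]
=\frac{(j-1)\varphi}{j-\varphi}\,Eh(\de\xi').
\]
So $\xi'$, and with it $\sh\xi$, again satisfies \eqref{eq:reg}. If
$\varphi=j/(j+\psi(\lambda))$, then the first coordinate of $\sh\xi$ has Laplace
transform
\[
\frac{(j-1)\varphi}{j-\varphi}=\frac{j-1}{j-1+\psi(\lambda)}.
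\]
Induction downwards from $j=K$ shows that $G_K,\ldots,G_1$ are independent and
satisfy \eqref{eq:LT}. Since \eqref{eq:LT} is the transform of the stated
geometric sum, (ii) follows.

Conversely, assume (ii). Realize the $K$ largest observations as the collection
times of a coupon collector who starts at time $X_{r,n}$. Retain a uniformly
chosen set of $m$ of the $n$ observations, and condition on how it meets the $r$
lowest observations and the $K$ coupons. For $r\le l<m$, the $l$th smallest
retained value is either $X_{r,n}$ or the epoch of a draw whose index is a
stopping time. At that moment exactly $m-l$ retained coupons are missing. The
later draws and interarrival times are independent of the past. So the following
spacings are independent, with the laws of $G_{m-l},\ldots,G_1$, whatever the
past and the retained set are. This proves the last assertion, which contains (i).
\qed\medskip

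\noindent\emph{Proof of Corollary \ref{cor:KV}.}\
Condition (i) of Theorem \ref{thm:two} holds, and $G_j\eqd Z_1/j$. By
\eqref{eq:LT} with $j=1$, we have $\psi(\lambda)=1/Ee^{-\lambda Z_1}-1$. The case
$j=2$ then gives $\psi(\lambda)=2\psi(\lambda/2)$. Hence
$\psi(\lambda)=\lim_{k\to\infty}2^k\psi(2^{-k}\lambda)=\lambda EZ_1$, and $Z_1$
is exponential.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:hill}.}\
The variables $jG_j$ are independent, and $jG_j\eqd p\sum_{i=1}^\nu Z_i$. Here
$p=j/K$, the $Z_i$ are iid copies of $Z$, and $\nu$ is an independent geometric
variable with mean $1/p$. So $jG_j$ has mean $\gamma$ and variance
$p\sigma^2+(1-p)\gamma^2$. Summing over $j$ gives \eqref{eq:var}. Since $K\ge2$,
the right-hand side of \eqref{eq:var} lies between $\gamma^2/4$ and
$\max(\gamma^2,\sigma^2)$.

For $x>0$,
\[
p\sum_{i=1}^\nu Z_i\le xp\nu+p\sum_{i=1}^\nu Z_i\ind(Z_i>x).
\]
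We have $E(p\nu)^4\le24$. The second moment of the last term is at most
$E(p\nu)^2E[Z^2;Z>x]\le2E[Z^2;Z>x]$. Hence the variables $(jG_j)^2$ are
uniformly integrable over all $j\le K$ and all $K$. This implies Lindeberg's
condition for $\sum_{j\le k_n}jG_j$. It also implies the weak law of large
numbers for $jG_j$ and $(jG_j)^2$, so the ratio of $\widehat\sigma_n^2(k_n)$ to
the expression in \eqref{eq:var} tends to $1$ in probability. The central limit
theorem follows. By Theorem \ref{thm:two}, the top $k$ spacings of a subsample
of size at least $r+k$ have the same joint law as $G_1,\ldots,G_k$.
\qed\medskip

\noindent\emph{Proof of Theorem \ref{thm:nogo}.}\
Use the representation \eqref{eq:rep}. If $S$ had jumps, finite or infinite, then
with positive probability $\varepsilon_1$ and $\varepsilon_2$ would be passed by
the same jump, and we would have $X_1=X_2$. So $S$ is a pure drift, and after a
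linear time change $S(t)=t$. Thus $(X_i)\eqd(Y+T(\varepsilon_i))$.

By the lack of memory of the $\varepsilon_i$ and the stationary increments of
$T$, the $k$ excesses over $X_{n-k,n}$ are distributed as the order statistics
of $T(\varepsilon_1),\ldots,T(\varepsilon_k)$. Hence
\[
\widehat\gamma_n(k)\eqd\frac1k\sum_{i=1}^kT(\varepsilon_i).
\]
The right-hand side converges almost surely to $\Gamma$, by the strong law of
large numbers conditionally on $T$. Since $\Gamma=\int_0^\infty e^{-t}\,dT(t)$,
we have for $\lambda>0$
\[
Ee^{-\lambda\Gamma}=\exp\Big\{-\int_0^\infty\psi(\lambda e^{-t})\,dt\Big\}
=\exp\Big\{-\int_0^\lambda\frac{\psi(u)}{u}\,du\Big\},
\]
where $\psi$ is the Laplace exponent of $T$. This equals $e^{-\lambda\gamma}$ for
all $\lambda$ if and only if $\psi(u)=\gamma u$.
\qed

\end{document}
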